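# ONE CUBE INSIDE ANOTHER: A SHORT PROOF THAT CANDIDATE COMPLETION IS EXACT

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidate completion filters logged trajectories by making each logged action compete against fresh draws. Its main theorem says that the survivors are exact samples from a mixture of the behavior and best-of-$M$ policies, and that a trajectory of length $H$ survives with probability $C^{-H}$ for an explicit constant $C$. We prove this theorem by exhibiting a single controller driven by $H$ numbers. When these numbers are uniform on $[0,C)^H$, the controller produces the log. When they are uniform on $[0,1)^H$, it runs the target policy. Survival is the event that they lie in the smaller cube, so the theorem reduces to conditioning a uniform point on a subset. The proof computes no expectation or probability ratio. It covers arbitrary action spaces, tied scores, all mixture probabilities, and early termination.

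## 1 Introduction

Prediction bounds for a controller must be calibrated on outcomes distributed like its own. This is difficult when the controller executes the best of several sampled actions but the log was collected without selection. *Candidate completion* (Anonymous, 2027) solves the problem by discarding logged trajectories at random. Theorem 1 of that paper states that the remaining trajectories are independent samples from the deployed policy.

The original proof tracks probability mass. It computes the weighted distribution of an accepted action, propagates that unnormalized distribution up to a random termination time, and supplies the missing factors afterward. We give a proof in which retention is decided before the episode starts, so there is no mass to track.

**The key idea.** Sort $M$ candidates and execute the one in a uniformly random position. The sorting has no effect on the distribution of this action, so this rule is the behavior policy. Executing the first position is best-of-$M$ selection. The two policies differ only in the positions they use, and positions can be chosen without knowing the state.

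**A simple example.** Suppose the target takes an ordinary action half the time and the better of two candidates otherwise. Consider three instructions: *draw one*, *take the better of two*, and *take the worse of two*. Choosing uniformly among all three gives the behavior policy. Choosing uniformly between the first two gives the target. As we show below, the completion test rejects exactly the third instruction. Over two steps there are nine equally likely instruction pairs. Four survive, and they are the four equally likely pairs that the target uses, whatever the environment does between the steps.

**Contributions.** **Sampling:** we prove the exactness theorem, with its original hypotheses and all three conclusions, from one representation of the log and its tests. **Calibration:** we include the standard deduction of the coverage guarantee. The algorithm and both theorems are due to Anonymous (2027). Our contribution is the proof of Theorem 1.

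## 2 Related Work

**Analyzing policies that select actions.** The closest work is Appendix C.1 of Anonymous (2027), which contains the only earlier proof of the theorem that we know. Section 5 compares the two arguments. Beirami et al. (2025) describe the best-of-$M$ distribution, and Schweisthal et al. (2026) estimate its ratio to the behavior distribution from score ranks for one-step evaluation. We need no formula for this distribution or ratio.

**Replaying uniformly logged actions.** When actions are logged uniformly from a finite set, keeping those that match a target policy gives exact samples at a constant rate. This principle underlies the random-trajectory method of Kearns et al. (2000) and the replay method of Li et al. (2011); see also Zhang et al. (2023, Proposition 1). Mandel et al. (2016) use known probability ratios to reject whole episodes. Under pure selection, our argument is the replay principle with ranks in place of actions. The interval construction below extends it to mixtures.

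**Representing a distribution as a mixture.** Our ingredients are classical. Ranked set sampling rests on the fact that a uniformly chosen order statistic has the parent distribution (Takahasi & Wakimoto, 1968). Markov chain splitting tosses a coin of constant bias before choosing a transition (Nummelin, 1978). Conditioning a uniform point on a subset is the geometric form of rejection sampling (Devroye, 1986). The proof below assumes no result from these works.

## 3 Problem Setup

**Available data.** The log consists of $n$ independent episodes. Each starts from a distribution $\rho_0$ and draws actions from the behavior policy $\mu(\cdot\mid s)$. Given the state and action, the environment generates the reward and next state, and may terminate the episode. We record the first $H$ steps as a trajectory $\tau=(S_0,A_0,R_0,\ldots,S_H)$. Steps before termination are *active*. Later steps are *padded* with a fixed terminal state, a dummy action, and zero reward. All rules and functions are measurable and fixed independently of the log.

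**The policy to calibrate.** Fix a score $g(s,a)$, an integer $M\ge2$, and $\epsilon\in[0,1]$. From a list of candidates, the *selection rule* picks an index uniformly among those of maximal score. Let $\nu_M(\cdot\mid s)$ be the law of the action selected from $M$ independent draws from $\mu(\cdot\mid s)$. Put

$$
\pi=(1-\epsilon)\mu+\epsilon\nu_M,\qquad C=(1-\epsilon)+\epsilon M. \tag{1}
$$

Write $P_\pi^H$ for the law of the padded trajectory under the target policy $\pi$, with the same environment and the same $\rho_0$.

**The procedure to analyze.** Candidate completion tests each of the $H$ steps of a logged trajectory, using fresh randomness for every test.

- At an active step, it applies the selection rule to the logged action and $M-1$ new draws from $\mu(\cdot\mid S_t)$. Let $I$ indicate that the logged action's index is selected. The test passes if $U\le[(1-\epsilon)+\epsilon MI]/C$, where $U$ is an independent uniform on $[0,1]$.
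- At a padded step, the test passes with probability $1/C$.

The trajectory is *retained* if all its tests pass. Stopping at the first failure would not change this decision, so we let all $H$ tests run.

Call the event $U\le(1-\epsilon)/C$ a *free pass*. The threshold above equals one when $I=1$. Hence an active test passes exactly when it receives a free pass or the logged action is selected.

## 4 Candidate Completion in a Cube

We define one controller, use it to describe the retained trajectories, and then calibrate.

### 4.1 Choose each action with a dial

Cut $[0,C)$, from left to right, into a *free interval* of length $1-\epsilon$ and $M$ *rank intervals* of length $\epsilon$:

$$
\underbrace{\overbrace{\boxed{\ \text{free}\ }\ \boxed{\text{rank }1}}^{[0,1)}\ \boxed{\text{rank }2}\ \cdots\ \boxed{\text{rank }M}}_{[0,C)}
$$

A *dial* is a point $V=(V_0,\ldots,V_{H-1})\in[0,C)^H$. The *dial controller* starts from $\rho_0$ and acts as follows at an active step $t$, using fresh randomness independent of $V$.

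- If $V_t$ is in the free interval, it executes one draw from $\mu(\cdot\mid S_t)$.
- If $V_t$ is in rank interval $k$, it draws $M$ independent candidates from $\mu(\cdot\mid S_t)$. It sorts them by decreasing score, ordering ties uniformly at random, and executes the $k$th.

At a padded step it takes the dummy action. At every step, active or padded, we say that the controller *passes* if $V_t<1$.

### 4.2 Retain the smaller cube

**Theorem 1** (Exact target trajectories; Anonymous, 2027). *In the setting of Section 3, every measurable set $D$ of trajectories satisfies*

$$
\Pr_\mu(\tau\in D,\ \text{retained})=C^{-H}P_\pi^H(D). \tag{2}
$$

*The number $N$ of retained trajectories is $\mathrm{Binomial}(n,C^{-H})$. Given $N$, these trajectories are independent, each with law $P_\pi^H$.*

**Proof idea.** A uniform dial in $[0,C)^H$ reproduces a logged episode together with its test results. Retention confines the dial to $[0,1)^H$, where a uniform dial runs the target policy. The factor $C^{-H}$ is the ratio of the two volumes. Appendix A.1 gives the complete proof.

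The original paper also allows fixed step-dependent parameters $M_t,\epsilon_t$, with corresponding constants $C_t$. The proof then applies to the box $\prod_t[0,C_t)$ and gives the rate $\prod_t C_t^{-1}$.

### 4.3 Calibrate on the retained trajectories

Fix a real outcome $Y_H(\tau)$, a predictor $G(S_0,A_0)$, and $\alpha\in(0,1)$. The *error* of a trajectory is $G(S_0,A_0)-Y_H(\tau)$. Set $k=\lceil(N+1)(1-\alpha)\rceil$. Let $q$ be the $k$th smallest retained error, or $+\infty$ if $k>N$.

**Theorem 2** (Calibrated prediction; Anonymous, 2027). *If $\tau^*\sim P_\pi^H$ is independent of the log and its tests, then*

$$
\Pr\big(G(S_0^*,A_0^*)-q\le Y_H(\tau^*)\big)\ge1-\alpha. \tag{3}
$$

**Why the rank works.** Theorem 1 supplies an independent target sample, to which the usual split conformal argument applies (Lei et al., 2018). Appendix A.2 writes it out.

## 5 Comparison with the Original Proof

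The original proof is already short. It consists of three calculations followed by a conditioning argument across episodes. We keep that last argument and replace the calculations with the dial (Table 1).

Table 1: **What replaces each calculation.** Equation numbers refer to Anonymous (2027).

| Task | Original proof | This proof |
|---|---|---|
| Selection | Expand the expectation of a test function over winning labels, (18)–(19) | A uniform position in a list holds a uniform candidate |
| Mixture | Integrate the random weight and recombine the terms into $\pi/C$, (20)–(22) | The target uses the first two intervals |
| Horizon and termination | Iterate an unnormalized identity for a random number of active steps, then multiply by the padding factors | Retention is a fixed cube, and the termination time never appears |

Both proofs rely on the symmetry of the candidates and on the shared environment. We use these only to check that two descriptions of one step agree. After that check, retention depends on the dial alone.

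The representation also describes the tests of rejected episodes. For example, it shows at once that all $nH$ test results are independent $\mathrm{Bernoulli}(1/C)$ variables, even though the states within an episode are dependent.

## 6 Conclusion

The behavior and target policies are the same controller, with its dial drawn uniformly from two nested cubes. Candidate completion tests membership in the smaller one. This gives both the retention rate and the exact target law. We do not revisit the original paper's supplementary results on tolerance bounds, weighted calibration, or approximate samplers.

## AI Use Statement

This paper, including its proofs, was written by an AI model. The proofs have not been machine-verified.

## Reproducibility Statement

Sections 3 and 4 give all definitions, and Appendix A gives both proofs. No claim depends on an experiment or a computer calculation.

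## A Essential Proofs

### A.1 Why the retained trajectories are exact

**Idea.** Identify what the dial controller does on each cube, then condition.

**Step 1: the small cube gives the target.** If $V$ is uniform on $[0,1)^H$, each step independently uses the free interval with probability $1-\epsilon$ and rank interval 1 with probability $\epsilon$. This is the definition of $\pi$.

**Step 2: the large cube gives the log and its tests.** Let $V$ be uniform on $[0,C)^H$. Tests do not affect the environment, so we may perform each one when its action is logged. The tested episode and the dial controller then start from the same law, share the environment, and use fresh randomness at each step. It suffices to show that, at any given state, they produce the same joint law of action and test result.

At a padded step, both pass with probability $1/C$. At an active step, a free pass and the free interval each have probability $(1-\epsilon)/C$, and each yields a draw from $\mu$ that passes.

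In the remaining case, both have $M$ independent draws from $\mu$, and both pass exactly when the executed one is selected. For the controller, the selected candidate is the first in its sorted list. In the log, the executed index is fixed before the draws, and its value is immaterial because selection treats all indices alike. The controller executes a uniform position in the sorted list. Whatever that list is, the index in a uniform position is uniform. This index is therefore independent of the candidates and their order, so it too may be fixed before the draws. The two laws agree.

**Step 3: condition on the small cube.** By Step 2, we may generate each episode from a uniform dial in $[0,C)^H$, with

$$
\{\text{retained}\}=\{V\in[0,1)^H\}.
$$

This event has probability $C^{-H}$. Given it, $V$ is uniform on $[0,1)^H$, so $\tau\sim P_\pi^H$ by Step 1. This proves (2).

The $n$ dials are independent, so $N\sim\mathrm{Binomial}(n,C^{-H})$. Specifying which episodes are retained places a separate condition on each dial. The episodes thus remain independent, and the retained ones have law $P_\pi^H$. This holds for every retained set of size $m$, and hence given $N=m$. Theorem 1 follows. ∎

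### A.2 Why the calibrated bound covers

**Idea.** Count the errors that are low enough to be covered, then use symmetry.

Condition on $N=m$. If $k>m$, then $q=+\infty$ and the bound covers. Otherwise, Theorem 1 makes the $m$ retained errors and the error of $\tau^*$ independent and identically distributed. Call one of these $m+1$ errors *low* if fewer than $k$ of the others are strictly smaller.

The first $k$ errors in increasing order are low, with or without ties. By symmetry, the error of $\tau^*$ is therefore low with probability at least $k/(m+1)\ge1-\alpha$. It is low exactly when it is at most $q$, which is the event in (3). Averaging over $m$ proves Theorem 2. ∎
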